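# On Iterating Monotone Arithmetic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular model checking iterates an arithmetic relation by looking for a finite automaton that accepts its reflexive transitive closure. Automata are more expressive than Presburger arithmetic, so one may hope to represent closures that lie outside this logic. We prove that this never happens for a Presburger relation on vectors of natural numbers that is *monotone*, meaning that a step remains a step when the same nonnegative vector is added to both of its ends. Petri nets and vector addition systems with states are of this kind. The closure of such a relation, taken over all configurations, either is Presburger definable or, together with addition, defines multiplication. For Petri nets and vector addition systems with states, addition need not be given: over order and congruences, the closure defines nothing new, exactly Presburger arithmetic, or exactly full arithmetic. We also show that the set reachable from a Presburger set under a monotone Presburger relation is regular in an integer base $r\ge2$ only if it is Presburger definable. For these relations, one can therefore decide whether the closure, or the reachable set, has an automaton in such a base.

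## 1. Introduction

Exploring an infinite state space requires a finite representation of infinite sets, and a way of computing the effect of arbitrarily many transitions. Two approaches are available for systems with counters. Specific techniques accelerate the cycles of the system, and typically produce formulas of Presburger arithmetic [FL02]. Generic techniques, known as regular model checking, write counter values as words and iterate a transducer [BJNT00, BLW03].

Legay and Wolper [LW08] asked whether generic techniques can be put to work where only specific ones had been used, in particular on disjunctive arithmetic relations. They gave an extrapolation procedure that handles many such relations, but with no guarantee of success. Any guarantee depends on a prior question: when does the automaton that one is looking for exist?

There are reasons for optimism. Automata reading binary numbers recognize sets, such as the powers of two, that Presburger arithmetic cannot define. One can also change the numeration system, move to infinite words, or use another decidable extension of Presburger arithmetic.

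We show that none of this helps in computing the closure of a *monotone* Presburger relation, that is, one for which $(x,y)\in T$ implies $(x+z,y+z)\in T$ for all $z\in\mathbb N^d$. These relations may have any dimension and any number of disjuncts. Our main result (Theorem 5.6) is a dichotomy: either $T^*$ is Presburger definable, or multiplication is first-order definable in $(\mathbb N,+,T^*)$. Here $T^*$ relates all configurations, and not only those reachable from a given one. It is well known that some Petri nets encode undecidable problems. The dichotomy says that every net whose reachability relation is not Presburger definable encodes all of arithmetic.

A generic technique might use an encoding in which addition is not regular. For Petri nets and vector addition systems with states, we cover this case too, provided that all counters use the same encoding and that its order is regular. This follows from a trichotomy over the natural numbers with order and congruences only (Theorem 6.3).

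The second problem studied in [LW08] is to compute the set $T^*(A)$ of configurations reachable from a set $A$. The dichotomy is false for such sets, but its consequence for the usual automata survives. If $T$ is a monotone Presburger relation, $A$ is Presburger definable, and $T^*(A)$ is regular in a base $r\ge2$, then $T^*(A)$ is Presburger definable (Theorem 7.4).

The proof of the dichotomy is elementary. The effects of the cycles of a strongly connected system generate a polyhedral cone. By induction, the pairs of $T^*$ whose effect is within distance $k$ of a given facet form a Presburger set. Seen from far away, these sets are unions of cones, which grow with $k$. If they grow forever, we obtain approximately linear functions with unbounded slopes, and these suffice to encode every finite relation on $\mathbb N$. If they stop growing for every facet, we obtain a Presburger description of $T^*$.

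**Structure of the paper.** Section 2 fixes notation and Section 3 introduces monotone systems. Section 4 derives multiplication from growing cones. Section 5 proves the dichotomy and Section 6 the trichotomy. Section 7 treats sets of reachable configurations, and Section 8 draws the consequences for regular model checking. Sections 9 and 10 discuss related work and open questions.

## 2. Background on Arithmetic and Automata

### 2.1 Vectors and Relations

Norms and distances refer to the maximum norm. Inequalities, maxima and integer parts of vectors are taken componentwise. A number $C$ used as a vector stands for $(C,\dots,C)$. For a finite $G\subseteq\mathbb Z^n$, we write $\mathbb NG$, $\mathbb ZG$ and $\operatorname{cone}(G)$ for its linear combinations with natural, integer and nonnegative real coefficients.

The *effect* of a pair of vectors $(x,y)$ is $y-x$. The composition of two relations is $X;Y=\{(x,z)\mid \exists y\ (x,y)\in X\wedge(y,z)\in Y\}$.

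### 2.2 Definability and Regularity

"Definable" means first-order definable. When addition is available, integers are handled as differences of natural numbers. A set is *Presburger* if it is definable in $(\mathbb N,+)$. Equivalently, it is a finite union of *linear sets* $a+\mathbb NP$, each with a *base* $a$ and a finite set $P$ of *periods* [GS66].

A subset of $\mathbb N^n$ is *regular in base* $r\ge2$ if a finite automaton accepts the base-$r$ expansions of its elements, the $n$ components being read synchronously. These sets include the Presburger sets and are effectively closed under first-order definitions [BHMV94]. A function $g:\mathbb N\to\mathbb N$ whose graph is regular in base $r$ satisfies $g(k)=O(k)$. Indeed, if $g(k)$ had many more digits than $k$, pumping would give $k$ a second image.

We denote by $\mathcal U$ the structure $(\mathbb N,<,(\equiv_m)_{m\ge2})$, where $\equiv_m$ is congruence modulo $m$. By quantifier elimination, its definable sets are the Boolean combinations of constraints $x_i\le x_j+c$, $x_i\le c$ and $x_i\equiv_m c$, with constants $c\in\mathbb Z$.

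### 2.3 Asymptotic Cones

**Definition 2.1.** The *asymptotic cone* of a Presburger set $X=\bigcup_i(a_i+\mathbb NP_i)$ is $X^\infty=\bigcup_i\operatorname{cone}(P_i)$.

The set $X^\infty$ is closed and stable under nonnegative scaling, but need not be convex. Each of $X$ and $X^\infty$ lies within a bounded distance of the other. Hence $v\in X^\infty$ if and only if $\operatorname{dist}(tv,X)$ remains bounded as $t\to\infty$, so $X^\infty$ depends on $X$ only. Taking asymptotic cones preserves inclusion, and commutes with finite unions, Cartesian products and projections.

## 3. Monotone Systems

**Definition 3.1.** A relation $X\subseteq\mathbb N^d\times\mathbb N^d$ is *monotone* if $(x,y)\in X$ implies $(x+z,y+z)\in X$ for all $z\in\mathbb N^d$. A *monotone system* of dimension $d$ consists of a finite set $Q$ of states and of a monotone Presburger relation $T_{pq}$ on $\mathbb N^d$ for all $p,q\in Q$. It is a *Petri system* if each $T_{pq}$ is a finite union of relations $\{(a+z,a'+z)\mid z\in\mathbb N^d\}$ with $a,a'\in\mathbb N^d$.

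Petri nets and vector addition systems with states are Petri systems.

A *configuration* is an element of $Q\times\mathbb N^d$. Configurations with the same state are ordered componentwise, and vectors are added to their second component. A relation $X$ on configurations is identified with the family of relations $X_{pq}$ that it induces on $\mathbb N^d$. Definability and asymptotic cones are understood for each $X_{pq}$ separately.

The pairs in $T$ are the *steps*. The reflexive transitive closure $R=T^*$ is the *reachability relation*, and it is monotone. The *control graph* has an edge from $p$ to $q$ whenever $T_{pq}\neq\emptyset$. Reversing all the steps of a monotone (respectively, Petri) system gives a monotone (respectively, Petri) system.

**Example 3.2.** Take one state, and steps from $(x,c)$ to $(x',c+1)$ for $x\le x'\le2x$. This system is monotone. Its reachability relation is given by $c\le c'$ and $x\le x'\le2^{c'-c}x$. The pairs with $c'-c\le k$ form a Presburger set, whose asymptotic cone is given by $c=c'$ and $x\le x'\le2^kx$. These cones grow forever.

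**Lemma 3.3.** *Let $X$ and $Y$ be monotone relations on $\mathbb N^d$.*

1. *If $(x,y)\in X$ and $(y',z)\in Y$, then $X;Y$ contains a pair of effect $(y-x)+(z-y')$ within distance $\|y-y'\|$ of $(x,z)$.*
2. *If $X$ and $Y$ are Presburger, then $(X;Y)^\infty=X^\infty;Y^\infty$.*

*Proof.* For (1), let $y''=\max(y,y')$ and take $(x+y''-y,\ z+y''-y')$.

For (2), let $(u,v)\in X^\infty$ and $(v,w)\in Y^\infty$. Choose pairs of $X$ and $Y$ at bounded distance from $t(u,v)$ and $t(v,w)$. By (1), $X;Y$ has a pair at bounded distance from $t(u,w)$, so $(u,w)\in(X;Y)^\infty$.

Conversely, $X;Y$ is a projection of the Presburger set $Z=\{(x,y,z)\mid(x,y)\in X,\ (y,z)\in Y\}$. Thus $(X;Y)^\infty$ is the projection of $Z^\infty$. Every $(u,v,w)\in Z^\infty$ satisfies $(u,v)\in X^\infty$ and $(v,w)\in Y^\infty$. ∎

We call the operation in (1) *gluing*. It shows in particular that $R_{pq}\ne\emptyset$ whenever the control graph has a path from $p$ to $q$.

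## 4. Defining Multiplication from Growing Cones

In this section, $\mathcal M$ is an expansion of $(\mathbb N,+)$, and $X_0,X_1,\dots\subseteq\mathbb Z^n$ are nonempty Presburger sets. We assume that $\{(k,x)\mid x\in X_k\}$ is definable in $\mathcal M$, and that the cones $Y_k=X_k^\infty$ satisfy $Y_0\subsetneq Y_1\subsetneq\cdots$. Our goal is a single formula that, as its parameters vary, defines every nonempty finite binary relation on $\mathbb N$.

### 4.1 Slopes and Moduli

**Lemma 4.1.** *There are positive reals $\lambda_k\to\infty$, positive integers $m_k\to\infty$, and functions $f_k,g_k:\mathbb N\to\mathbb N$ such that*

1. *for each $k$, $f_k(t)/t\to1/\lambda_k$ and $g_k(t)/t\to\lambda_k$ as $t\to\infty$;*
2. *the functions $(k,t)\mapsto f_k(t)$ and $(k,t)\mapsto g_k(t)$, and the relation "$m_k$ divides $t$", are definable in $\mathcal M$.*

*Proof.* Let
$$\delta_k=\max\{\operatorname{dist}(v,Y_k)\mid v\in Y_{k+1},\ \|v\|\le1\}>0,$$
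and let $v_k$ attain the maximum. For $j<k$ we have $v_j\in Y_k$, hence $\|v_k-v_j\|\ge\delta_k$. The unit ball is compact, so $\delta_k\to0$. Put $\lambda_k=1/\delta_k$, and define
$$f_k(t)=\max\big(\{0\}\cup\{\operatorname{dist}(x,X_k)\mid x\in X_{k+1},\ \|x\|\le t\}\big),\qquad g_k(s)=\min\{t\mid f_k(t)\ge s\}.$$
The sets $X_k$ and $X_{k+1}$ are at finite Hausdorff distance from their cones. Therefore $f_k(t)-\delta_kt$ is bounded for each fixed $k$, which gives (1). Both functions are definable uniformly in $k$.

For fixed $k$, the function $f_k$ is Presburger. It is thus eventually affine on each residue class of some modulus, always with slope $\delta_k$. Hence the integers $m$ for which $f_k(t+m)-f_k(t)$ is eventually constant in $t$ form a nonzero subgroup $m_k\mathbb Z$, with $m_k>0$. This subgroup is definable uniformly in $k$. For $m=m_k$ the constant is $\delta_km_k$. It is a positive integer, so $m_k\ge\lambda_k$. ∎

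### 4.2 Selecting Sparse Indices

For a real $\eta>0$, let $a_k(\eta)=\lfloor\lambda_k\eta\rfloor/\lambda_k$. We call $k$ a *record* of $\eta$ if $a_k(\eta)>a_j(\eta)$ for all $j<k$. Coding with such best approximations from the left is an idea of Hieronymi and Tychonievich [HT14].

**Lemma 4.2.** *For all $N\ge1$ and $B>0$, there is $\eta>0$ such that no $\lambda_k\eta$ is an integer, $\eta$ has at least $N$ records, and its first records $k_1<\dots<k_N$ satisfy $\lambda_{k_{i+1}}\ge B\lambda_{k_i}$.*

*Proof.* Let $\Gamma_k=\bigcup_{j\le k}\lambda_j^{-1}\mathbb Z$, and let $s_k(c)$ be the least point of $\Gamma_k$ greater than $c$. For fixed $c$, the sequence $s_k(c)$ is nonincreasing and tends to $c$. It therefore decreases strictly for infinitely many $k$.

Put $k_1=0$ and $c_1=0$. Given $k_i$ and $c_i$, choose $k_{i+1}>k_i$ with $\lambda_{k_{i+1}}\ge B\lambda_{k_i}$ and $s_{k_{i+1}}(c_i)<s_{k_{i+1}-1}(c_i)$. Put $c_{i+1}=s_{k_{i+1}}(c_i)$, and let $J_i$ be the open interval from $c_i$ to $s_{k_{i+1}-1}(c_i)$. We have $c_{i+1}\in J_i$, and the right end of $J_i$ lies in $\Gamma_{k_{i+2}-1}$. Hence $J_{i+1}\subseteq J_i$.

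Take $\eta\in J_N$ outside the countable set $\bigcup_k\Gamma_k$. For $i\le N$ and $k_i\le k<k_{i+1}$, the set $\Gamma_k$ contains $c_i$ and misses $J_i$. Thus $\max_{j\le k}a_j(\eta)=c_i$. The records below $k_{N+1}$ are therefore exactly $k_1,\dots,k_N$. ∎

### 4.3 Encoding Finite Relations

**Theorem 4.3.** *Let $\mathcal M$ be an expansion of $(\mathbb N,+)$ that defines, uniformly in $k$, nonempty Presburger sets $X_k\subseteq\mathbb Z^n$ with $X_0^\infty\subsetneq X_1^\infty\subsetneq\cdots$. Then $\mathcal M$ defines multiplication.*

*Proof.* We first describe a formula with parameters $\kappa,\ell,y,e,e'\in\mathbb N$ and $z,z'\in\mathbb N^n$. Write $m=m_\kappa$.

- Let $D_k$ be the image under $f_k$ of the largest multiple of $m$ not exceeding $g_k(y)$. Call $k$ *selected* if $k\le\ell$ and $D_k>D_j+e$ for all $j<k$.
- Let $w_k(z)\in\mathbb Z^n$ be obtained by applying $g_k$ to each component of $z$, and reducing modulo $m$ into $[-m/2,m/2)$.
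- Let $\iota_k(z)$ be the least $j$, if there is one, such that $\operatorname{dist}(w_k(z),X_j)\le e'$.

The relation *coded* by the parameters consists of the pairs $(\iota_k(z),\iota_k(z'))$, where $k$ is selected and both values exist. By Lemma 4.1, it is definable uniformly in the parameters.

We claim that every nonempty finite relation $E=\{(j_1,j'_1),\dots,(j_N,j'_N)\}$ on $\mathbb N$ is coded by some parameters.

Put $v_0=0$, and for $j\ge1$ choose $v_j\in Y_j\setminus Y_{j-1}$ with $\|v_j\|\le1/4$. Choose $0<\varepsilon\le1/8$ such that $\operatorname{dist}(v_j,Y_{j-1})>4\varepsilon$ for all $j\ge1$ occurring in $E$. Apply Lemma 4.2 with $B=2/\varepsilon$ to obtain $\eta$ and $k_1,\dots,k_N$, and put $\ell=k_N$. Choose $\varepsilon'>0$ smaller than all the nonzero differences $|a_k(\eta)-a_j(\eta)|$ with $j,k\le\ell$.

For any reals $\theta_1,\dots,\theta_N$, there is a real $t>0$ such that $\lambda_{k_i}t\in[\theta_i,\theta_i+\varepsilon]+\mathbb Z$ for all $i$. Indeed, the $i$th condition defines intervals of length $\varepsilon/\lambda_{k_i}$, repeated with period $1/\lambda_{k_i}$. Since $\varepsilon/\lambda_{k_i}\ge2/\lambda_{k_{i+1}}$, each of them contains one of the intervals of the next condition. Working componentwise, we obtain positive vectors $\xi,\xi'\in\mathbb R^n$ such that, modulo $\mathbb Z^n$, the vector $\lambda_{k_i}\xi$ is within $\varepsilon$ of $v_{j_i}$ and $\lambda_{k_i}\xi'$ is within $\varepsilon$ of $v_{j'_i}$.

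Now set
$$y=\lfloor m\eta\rfloor,\quad e=\lfloor m\varepsilon'\rfloor,\quad z=\lfloor m\xi\rfloor,\quad z'=\lfloor m\xi'\rfloor,\quad e'=\lfloor2m\varepsilon\rfloor,$$
and let $\kappa$, hence $m$, tend to infinity. Only finitely many indices $k$ and $j$ are involved in what follows.

The ratio $g_k(y)/m$ tends to $\lambda_k\eta$, which is not an integer. Hence $D_k/m\to a_k(\eta)$. For large $\kappa$, the selected indices are thus exactly $k_1,\dots,k_N$.

The vector $w_{k_i}(z)/m$ tends to a point $w$ with $\|w-v_{j_i}\|\le\varepsilon$. The reduction modulo $m$ causes no discontinuity, because $\|w\|\le3/8$. Consequently $\operatorname{dist}(w_{k_i}(z),X_j)/m$ tends to $\operatorname{dist}(w,Y_j)$. This limit is at most $\varepsilon$ for $j=j_i$, and exceeds $3\varepsilon$ for $j<j_i$. For large $\kappa$ we get $\iota_{k_i}(z)=j_i$, and likewise $\iota_{k_i}(z')=j'_i$. This proves the claim.

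Finally, $ab=c$ holds if and only if some parameters code a partial function $E$ such that $E(0)=0$, $E(i+1)=E(i)+b$ for all $i<a$, and $E(a)=c$. This condition is first-order. ∎

## 5. The Closure of a Monotone System

Fix an expansion $\mathcal M$ of $(\mathbb N,+)$ that does not define multiplication. Call a monotone system *tame* if its reachability relation is definable in $\mathcal M$. We will show that the reachability relation of a tame system is Presburger.

### 5.1 The Induction

The *rank* of a system is the maximum, over its states $q$, of the dimension of the space spanned by the effects of the pairs in $R_{qq}$. We use lexicographic induction on the pair (dimension, rank). The case $d=0$ is trivial.

A run between two states of a strongly connected component of the control graph stays in that component. Each component is thus a tame system of the same dimension and of no larger rank. Moreover, $R$ is a finite union of compositions of single steps and of reachability relations of components. It is therefore enough to treat strongly connected systems.

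Until Theorem 5.6, we consider a strongly connected tame system with $d\ge1$, and we assume the result for all tame systems with a smaller pair. We fix a state $o$.

### 5.2 The Cone of Effects

Write each $T_{pq}$ as a finite union of linear sets. We call them *rules*, and view them as the edges of a multigraph on $Q$. Let $G\subseteq\mathbb Z^d$ be the finite set that contains

- the effect of each period of each rule, and
- for each simple cycle of rules, the sum of the effects of their bases.

Put $K=\operatorname{cone}(G)$ and $L=\mathbb ZG$. Fix a closed walk from $o$ that uses every rule, and let $b\in\mathbb NG$ be the sum of the effects of the bases along it.

**Lemma 5.1.** *The effect of any pair in any $R_{qq}$ lies in $\mathbb NG$. Moreover, there is $C_0$ such that, for all natural numbers $(n_g)_{g\in G}$,*
$$x\ge C_0\Big(1+\sum_gn_g\Big)\quad\Longrightarrow\quad\Big(x,\ x+b+\sum_gn_gg\Big)\in R_{oo}.$$

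*Proof.* The first claim holds because a closed walk decomposes into simple cycles.

For the second, start from the fixed walk. For each $g$, either insert $n_g$ copies of the corresponding cycle, or add $n_g$ times the corresponding period to one step. This gives a sequence of steps $(x_i,y_i)$ with matching states and the required total effect. For a suitable $C_0$, we have $\sum_i(\|x_i\|+\|y_i\|)\le C_0(1+\sum_gn_g)$. Then $x+\sum_{j<i}(y_j-x_j)\ge x_i$ for each $i$. By monotonicity, translates of these steps form a run from $x$. ∎

Choose a finite set $\Phi$ of integer linear forms, none identically zero on $K$, such that
$$K=\{v\in\operatorname{span}G\mid\varphi(v)\ge0\text{ for all }\varphi\in\Phi\}.$$
The set $\Phi$ is empty exactly when $K$ is a subspace.

For $\varphi\in\Phi$, let $\pi(p)$ be the minimum of $\varphi$ on the effects of $R_{op}$. The minimum exists: these values are integers, and gluing with a fixed pair of $R_{po}$ bounds them from below. The *$\varphi$-cost* of a pair of configurations $((p,x),(q,y))$ is
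$$\varphi(y-x)+\pi(p)-\pi(q).$$
Costs are integers, add up along runs, and are invariant under translation. By gluing, they are nonnegative on $R$.

### 5.3 Pairs Close to a Facet

Fix $\varphi\in\Phi$. Let $T_{\le k}$ and $R_{\le k}$ consist of the pairs of $T$ and of $R$ whose $\varphi$-cost is at most $k$. These relations are monotone.

**Lemma 5.2.** *Each $R_{\le k}$ is Presburger, and the increasing sequence $H_k=(R_{\le k})^\infty$ is eventually constant.*

*Proof.* The relation $R_{\le0}$ is definable in $\mathcal M$, and is the reachability relation of the monotone system $T_{\le0}$. The effects of its cycles lie in $\operatorname{span}G\cap\ker\varphi$. By Lemma 5.1, the rank of the original system is $\dim\operatorname{span}G$. Hence $T_{\le0}$ has smaller rank, and $R_{\le0}$ is Presburger.

Splitting a run at its last step of positive cost gives
$$R_{\le k}=R_{\le0}\cup\bigcup_{j=1}^kR_{\le k-j}\,;T_{\le j}\,;R_{\le0}.$$
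Thus all the $R_{\le k}$ are Presburger.

Let $c\ge1$ bound the costs of the bases of the rules. For $j\ge c$, the steps of cost at most $j$ in a rule form a nonempty finite union of translates of $\mathbb NP_0$, where $P_0$ consists of the periods on whose effect $\varphi$ vanishes. So $(T_{\le j})^\infty$ is the same for all $j\ge c$. Since $H_{k-j}\subseteq H_{k-c}$ for these $j$, Lemma 3.3 gives, for $k\ge c$,
$$H_k=H_0\cup\bigcup_{j=1}^cH_{k-j}\,;(T_{\le j})^\infty\,;H_0.$$
Each term is thus a fixed function of the previous $c$ terms. If $H_k=H_{k+c}$ for some $k$, the sequence is constant from $k$ on.

Otherwise, choose $k_1$ such that all $(R_{\le k_1})_{pq}$ are nonempty, and let
$$X_k=\prod_{p,q\in Q}(R_{\le k_1+ck})_{pq}.$$
These Presburger sets are definable in $\mathcal M$ uniformly in $k$, and their asymptotic cones increase strictly. By Theorem 4.3, $\mathcal M$ defines multiplication, a contradiction. ∎

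The limit of the $H_k$ covers the whole facet, because a long displacement can be cut into short ones.

**Lemma 5.3.** *There is $C_1$ with the following property. If $\varphi\in\Phi$, $u,v\in\mathbb R_{\ge0}^d$ and $v-u\in K\cap\ker\varphi$, then $(u,v)$ is within distance $C_1$ of a pair of $R_{oo}$.*

*Proof.* Fix $\varphi$, and let $H_{k_0}$ be the final value of the sequence of Lemma 5.2. It suffices to prove $(u,v)\in(H_{k_0})_{oo}$, since this set lies within a bounded distance of $(R_{\le k_0})_{oo}$. As this set is closed, we may add a small positive constant to $u$ and $v$, and assume $u,v\ge a$ for some real $a>0$.

Write $v-u=\sum_g\mu_gg$ with $\mu_g\ge0$. Only vectors $g$ with $\varphi(g)=0$ have $\mu_g>0$. Choose $n$ with $C_0\sum_g\mu_g/n<a$, and let $w_i=u+i(v-u)/n$.

For $0\le i<n$ and large $t$, Lemma 5.1 applies to $x=\lfloor tw_i\rfloor$ and $n_g=\lfloor t\mu_g/n\rfloor$. It yields a pair of $R_{oo}$ of cost $\varphi(b)$ at bounded distance from $t(w_i,w_{i+1})$. Hence $(w_i,w_{i+1})\in(H_{\varphi(b)})_{oo}$. By Lemma 3.3, $(u,v)\in(H_{n\varphi(b)})_{oo}\subseteq(H_{k_0})_{oo}$. ∎

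### 5.4 Pairs Far from the Facets

Away from the facets, there is enough room to correct the errors left by Lemma 5.3.

**Lemma 5.4.** *There is $C_2\in\mathbb N$ such that $R_{oo}$ contains the Presburger relation*
$$W=\{(x,y)\mid x,y\ge C_2,\quad y-x\in L,\quad\varphi(y-x)\ge C_2\text{ for all }\varphi\in\Phi\}.$$

*Proof.* We impose finitely many lower bounds on $C_2$, none of which depends on $x$ or $y$. Let $\rho$ be such that every point of $\operatorname{span}G$ is within $\rho$ of $L$.

Take $(x,y)\in W$ with $x\ne y$. For an integer $n\ge1$ chosen below, let $w_i=x+i(y-x)/n$ for $0\le i\le n$, so that $w_i\ge C_2$. Pick $x_i\in x+L$ within $\rho$ of $w_i$, with $x_0=x$ and $x_n=y$. We show that $(x_i,x_{i+1})\in R_{oo}$ for each $i<n$.

*Case $\Phi=\emptyset$.* For each $g\in G$, some positive integer multiple of $-g$ lies in $\mathbb NG$, and hence so does $-g$. Thus $L=\mathbb NG=b+\mathbb NG$. Take $n=\|y-x\|$. The differences $x_{i+1}-x_i$ belong to the finite set of vectors of $L$ of norm at most $1+2\rho$. Lemma 5.1 applies to all of them if $C_2$ is large.

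*Case $\Phi\neq\emptyset$.* Let $s=\sum_{g\in G}g$, so that $\varphi(s)>0$ for all $\varphi\in\Phi$. Let $C=2\rho+2C_1$. There are finitely many $z\in L$ with $\|z\|\le C+\|s\|$, and each $z-b$ is an integer combination of $G$. So there is an integer $m\ge1$ such that $ms+z\in b+\mathbb NG$ for all these $z$.

Let $Z$ be the finite set of points of $L$ within distance $C$ of the segment $[ms,2ms]$. A point within $C$ of $ts$ is within $C+\|s\|$ of $\lfloor t\rfloor s$. Hence $Z\subseteq b+\mathbb NG$.

Put
$$\sigma=\min_{\varphi\in\Phi}\frac{\varphi(y-x)}{m\varphi(s)},\qquad n=\lfloor\sigma\rfloor,\qquad f=y-x-\sigma ms.$$
For large $C_2$ we have $\sigma\ge1$. The vector $f$ lies in $K\cap\ker\varphi$ for some $\varphi\in\Phi$. Moreover,
$$w_{i+1}-w_i=f/n+s',\qquad\text{where }s'=(\sigma/n)ms\in[ms,2ms].$$

Let $u=x_i-C_1$ and $v=u+f/n$. Both vectors are at least $C_2-\rho-C_1-2m\|s\|$, and so are nonnegative for large $C_2$. Lemma 5.3 gives $(x',y')\in R_{oo}$ within $C_1$ of $(u,v)$. Since $x'\le x_i$, monotonicity gives $(x_i,x_i')\in R_{oo}$, where $x_i'=x_i+y'-x'$.

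The remaining difference $z=x_{i+1}-x_i'$ lies in $L$, and
$$z-s'=(x_{i+1}-w_{i+1})-(x_i-w_i)-(y'-x'-f/n)$$
has norm at most $C$. Thus $z\in Z$. We have $x_i'\ge C_2-\rho-\|z\|$, and $Z$ is a fixed finite subset of $b+\mathbb NG$. For large $C_2$, Lemma 5.1 therefore gives $(x_i',x_{i+1})\in R_{oo}$. ∎

### 5.5 Configurations with Small Counters

It remains to handle the configurations from which the counters cannot all be made large. This is where the dimension decreases.

**Lemma 5.5.** *Let $D$ be a set of configurations that is downward closed, is closed under steps, and contains no set $\{p\}\times\mathbb N^d$. Then $R\cap(D\times D)$ is Presburger.*

*Proof.* For $I\subseteq\{1,\dots,d\}$, regard $\mathbb N^I$ as the set of vectors of $\mathbb N^d$ that vanish outside $I$. For $\alpha\in D$, let
$$\mathcal I(\alpha)=\{I\mid\alpha+\mathbb N^I\subseteq D\}.$$
Since $D$ is downward closed, whether $I\in\mathcal I(\alpha)$ does not depend on the components of $\alpha$ in $I$. In particular, $\mathcal I(\alpha)$ contains $\emptyset$ but not $\{1,\dots,d\}$. By monotonicity and closure under steps, $\mathcal I(\alpha)$ can only grow along a run.

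Let $D_I$ be the set of $\alpha\in D$ for which $I$ is a maximal element of $\mathcal I(\alpha)$. Membership in $D_I$ depends only on the state and on the components outside $I$. We can thus write $D_I=Q_I\times\mathbb N^I$.

The set $Q_I$ is finite. Otherwise, Dickson's lemma would give an increasing sequence $\alpha_1\le\alpha_2\le\cdots$ in $D_I$ that is unbounded in some component $j\notin I$. Downward closure would then give $I\cup\{j\}\in\mathcal I(\alpha_1)$, contradicting maximality.

A run with both ends in $D_I$ stays in $D_I$. Indeed, $I$ belongs to $\mathcal I$ at its start, and is still maximal at its end. Hence $R\cap(D_I\times D_I)$ is the reachability relation of the restriction of $T$ to $D_I$. When $D_I\neq\emptyset$, this restriction is a tame system with state set $Q_I$ and dimension $|I|<d$. By induction, $R\cap(D_I\times D_I)$ is Presburger.

A run in $D$ splits into at most $2^d$ segments on which $\mathcal I$ is constant, separated by single steps. Each segment lies in some $D_I$. So $R\cap(D\times D)$ is a finite union of compositions of Presburger relations. ∎

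### 5.6 The Dichotomy

The preceding lemmas cover all the pairs of $R$, and yield the main result.

**Theorem 5.6.** *For every monotone system with step relation $T$, exactly one of the following holds:*

1. *$T^*$ is Presburger;*
2. *multiplication is definable in $(\mathbb N,+,T^*)$.*

*Proof.* The cases exclude each other because multiplication is not Presburger. If (2) fails, take $\mathcal M=(\mathbb N,+,T^*)$. It then suffices to complete the induction step of Section 5.1.

Let $U^+$ be the set of configurations that can reach some $(o,x)$ with $x\ge C_2$. Let $U^-$ be the set of configurations reachable from some such $(o,x)$. Both sets are upward closed. By strong connectivity, both contain configurations in every state.

Lemma 5.5 applies to the complement of $U^+$. It also applies, in the reversed system, to the complement of $U^-$. So the pairs of $R$ whose source is outside $U^+$, or whose target is outside $U^-$, form a Presburger relation $R_1$.

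For each of the finitely many minimal elements of $U^+$, choose a pair of $R$ leading from it to some $(o,x)$ with $x\ge C_2$. Let $E^+\subseteq R$ consist of the translates of these pairs by $\mathbb N^d$. Its domain is $U^+$. Define $E^-\subseteq R$, with range $U^-$, symmetrically. Let $\ell$ bound the $\varphi$-costs of the pairs of $E^+$ and $E^-$, for all $\varphi\in\Phi$.

By Lemma 5.2, the pairs of $R$ that have $\varphi$-cost at most $C_2+2\ell$ for some $\varphi\in\Phi$ form a Presburger relation $R_2$.

Now take $(\alpha,\beta)\in R\setminus(R_1\cup R_2)$, with states $p$ and $q$. Choose $(\alpha,(o,x))\in E^+$ and $((o,y),\beta)\in E^-$. Then $x,y\ge C_2$, and additivity of costs gives $\varphi(y-x)\ge C_2$ for all $\varphi\in\Phi$.

All the effects of $R_{pq}$ are congruent modulo $L$, as one sees by gluing with a fixed pair of $R_{qp}$. Gluing the two chosen pairs gives a pair of $R_{pq}$ whose effect differs from that of $(\alpha,\beta)$ by $y-x$. Hence $y-x\in L$, and $(x,y)\in W$. Regarding $W$ as a relation at state $o$, we conclude that
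$$R=R_1\cup R_2\cup(E^+;W;E^-),$$
which is Presburger. ∎

## 6. Petri Systems without Addition

We now replace $(\mathbb N,+)$ by the weaker structure $\mathcal U$. The definitions of Section 5.2 and Lemma 5.1 do not use tameness. For a strongly connected Petri system, we take the sets $\{(a+z,a'+z)\mid z\in\mathbb N^d\}$ as rules. Their periods have effect zero, so the nonzero elements of $G$ come from simple cycles. This lets us strengthen Lemma 5.1 by allowing one counter to be small.

**Lemma 6.1.** *For a strongly connected Petri system, there is $C_0'\in\mathbb N$ with the following property. Let $z=x+2b+\sum_gn_gg$ with $n_g\in\mathbb N$. Suppose that, for some $i$, we have $x_i,z_i\ge C_0'$ and $x_l\ge C_0'(1+\sum_gn_g)$ for all $l\ne i$. Then $(x,z)\in R_{oo}$.*

*Proof.* Follow the fixed closed walk twice. Insert the cycles with $g_i\ge0$ in the first pass, and the other cycles in the second. Counter $i$ stays above $x_i$ minus a constant during the first pass, and above $z_i$ minus a constant during the second. The other counters are handled as in Lemma 5.1. ∎

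Call a cone a *product* if it is a Cartesian product of factors $\{0\}$, $\mathbb R_{\ge0}$, $\mathbb R_{\le0}$ and $\mathbb R$.

**Lemma 6.2.** *If the cone $K$ of a strongly connected Petri system is not a product, then addition is definable in $(\mathcal U,R)$.*

*Proof.* We find a slanted piece in the boundary of a projection of $K$, approximate it with $R$, and remove the error with a congruence.

*A slanted piece.* Let $K_j$ be the projection of $K$ on the first $j$ components. Take the least $j$ for which $K_j$ is not a product. Then $j\ge2$. For $\sigma=\pm1$ and $u\in K_{j-1}$, put
$$f_\sigma(u)=\sup\{\sigma v_j\mid v\in K,\ (v_1,\dots,v_{j-1})=u\}.$$
As $K$ is a polyhedral cone, $f_\sigma$ is either infinite everywhere or finite everywhere. In the latter case, the supremum is attained, and $f_\sigma$ is positively homogeneous, piecewise linear and Lipschitz. If both functions were constant, $K_j$ would be a product. So one of them, $f=f_\sigma$, is finite and not constant.

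Since $K_{j-1}$ is a product, $f$ is not constant on some segment parallel to an axis $e_i$, with $i<j$. After shortening and rescaling, we get a segment $u+[0,1]e_i\subseteq K_{j-1}$ on which $f$ is affine with slope $\lambda\ne0$. We may assume $u_i\le0$. Otherwise, reverse the system, which replaces $K$, $\sigma$, $u$ by $-K$, $-\sigma$, $-u-e_i$. For $0\le a\le\ell$ we have
$$f(\ell u+ae_i)=\ell f(u)+\lambda a.$$

*Approximate linear functions.* Let $C_3=1+2\|b\|+\sum_g\|g\|$ and $C=C_0'+C_3$. Take parameters $x\in\mathbb N^d$, and $y_l\in\mathbb N$ for $l<j$, $l\ne i$. Given $a\in\mathbb N$, consider the vectors $z$ such that
$$(x,z)\in R_{oo},\qquad|z_i-C-a|\le C_3,\qquad|z_l-y_l|\le C_3\quad(l<j,\ l\ne i).$$
Let $\psi(a)$ be the value of $z_j$ that maximizes $\sigma z_j$ among these vectors, if there is one. This partial function is definable in $(\mathcal U,R)$, uniformly in the parameters.

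Given $\ell$, take $x_i=C+\lfloor-\ell u_i\rfloor$, any sufficiently large values for the other $x_l$, and $y_l=x_l+\lfloor\ell u_l\rfloor$. We claim that
$$|\psi(a)-x_j-\sigma\ell f(u)-\sigma\lambda a|\le C_4\qquad(0\le a\le\ell),\tag{$*$}$$
where the integer $C_4$ depends only on the system.

For every $z$ considered above, $z-x$ lies in $K$, and its first $j-1$ components are within $C_3+1$ of $\ell u+ae_i$. Since $f$ is Lipschitz, $\sigma(z_j-x_j)$ exceeds $\ell f(u)+\lambda a$ by at most a constant.

Conversely, take $v=\sum_g\mu_gg\in K$, with $\mu_g\ge0$, that attains the supremum at $\ell u+ae_i$. Let $z=x+2b+\sum_g\lfloor\mu_g\rfloor g$. Then $\|z-x-v\|\le C_3-1$, so $z$ satisfies the two distance constraints and $z_i\ge C_0'$. By Lemma 6.1, $(x,z)\in R_{oo}$. This proves $(*)$.

*Exact addition.* Fix an integer $m>1+(4C_4+2)/|\lambda|$. Given $a_0,c\in\mathbb N$, let $\ell=a_0+c$. Take two functions $\psi,\psi'$ satisfying $(*)$, with parameters such that $x_j'=x_j+\lfloor\sigma\lambda c\rfloor$. For $a\le a_0$, consider the conditions
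$$a'\le\ell,\qquad|\psi(a')-\psi'(a)|\le2C_4+1,\qquad a'\equiv_m a+c.$$
They are expressible in $(\mathcal U,R)$ with $\ell$ as a further parameter, the last one by listing residues. They hold for $a'=a+c$. By $(*)$, the first two imply $|a'-a-c|<m$, so no other $a'$ satisfies all three.

Consequently, $a_0+c=t$ if and only if, for some parameters, these conditions define a function $h$ on $\{0,\dots,a_0\}$ such that $h(0)=c$, $h(a+1)=h(a)+1$ for $a<a_0$, and $h(a_0)=t$. ∎

**Theorem 6.3.** *For every Petri system, the structure $(\mathcal U,T^*)$ has the same definable relations as exactly one of $\mathcal U$, $(\mathbb N,+)$ and $(\mathbb N,+,\times)$.*

*Proof.* Let $\mathcal M=(\mathcal U,T^*)$. If $\mathcal M$ defines addition, the result follows from Theorem 5.6. Note that $T^*$ is recursively enumerable, and hence definable in $(\mathbb N,+,\times)$.

Suppose that $\mathcal M$ does not define addition. We repeat the induction of Section 5 for the Petri systems whose reachability relation is definable in $\mathcal M$. The conclusion is now that this relation is definable in $\mathcal U$. Three points need to be checked.

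First, the induction stays among Petri systems. Components, reversals, the systems $T_{\le0}$ and the restrictions to the sets $D_I$ are all Petri systems. Their step relations, the sets $D_I$, and the relations $E^+$ and $E^-$ are definable in $\mathcal U$.

Second, by Lemma 6.2, the cone $K$ of each strongly connected system that we meet is a product. We can thus choose the forms of $\Phi$ among the forms $v\mapsto\pm v_i$. For each fixed $k$, having cost at most $k$ is then definable in $\mathcal U$. In particular, $R_{\le0}$ is definable in $\mathcal M$. By induction, it is definable in $\mathcal U$, and then so is each $R_{\le k}$. Also, $L$ has full rank in a coordinate subspace. The condition $y-x\in L$ therefore consists of equalities $x_i=y_i$ and of conditions on residues. Hence $W$ is definable in $\mathcal U$.

Third, the appeal to Theorem 4.3 in Lemma 5.2 must be replaced. A set definable in $\mathcal U$ is a finite union of nonempty sets $\Pi\cap(a+m\mathbb Z^n)$, where the polyhedron $\Pi$ is given by constraints $x_i\le x_j+c$, $x_i\le c$ and $x_i\ge c$. The asymptotic cone of such a set is obtained from $\Pi$ by replacing every constant $c$ with $0$. Only finitely many asymptotic cones thus occur in each dimension, so the increasing sequence $H_k$ is eventually constant.

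The rest of Section 5 applies without change, and shows that $T^*$ is definable in $\mathcal U$. ∎

All three cases occur. A single increment gives the first, and the transfer of one token between two counters gives the second. The three-dimensional system of Hopcroft and Pansiot [HP79], which has a reachable set that is not Presburger, gives the third.

## 7. Sets of Reachable Configurations

We turn to $T^*(A)$, where $A$ is a Presburger set of configurations. Unlike the previous sections, this one relies on the known geometry of vector addition systems.

**Theorem 7.1** ([Ler13, Hau90, GRE23]). *Let $Y\subseteq\mathbb N^n$ be the set reachable from an initial vector in a vector addition system, and let $S\subseteq\mathbb N^n$ be Presburger.*

1. *The set $Y\cap S$ is a finite union of sets $a+P$, where $P$ is a submonoid of $\mathbb N^n$ that generates a cone whose closure is rational polyhedral.*
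2. *One can decide whether $Y\cap S$ is Presburger and, if it is, compute a formula for it.*

Part (1) is due to Leroux, and is restated in [GRE23, Theorem 4.4 and Proposition 3.6]. Part (2) goes back to Hauschildt, and follows from [GRE23, Theorem 1.1].

**Lemma 7.2.** *For a monotone system, a Presburger set $A$ and a state $p$, both conclusions of Theorem 7.1 hold for $X=\{x\mid(p,x)\in T^*(A)\}$, and for the intersection of $X$ with any Presburger set.*

*Proof.* We build a vector addition system with states that has $d$ main counters and $d$ buffers. It first generates a configuration of $A$, using one loop for each period. To simulate a rule, it uses the base once and the periods any number of times. Each time, it subtracts the first component from the main counters and adds the second to the buffers. Between rules, it may move tokens from the buffers to the main counters.

By monotonicity, the sum of the main counters and the buffers changes by steps of $T$. Conversely, every step can be simulated. So $X$ is the set of main counter values reachable in state $p$ with empty buffers. Encoding the states by additional counters [HP79] gives a set $Y$ as in Theorem 7.1, and a constant vector $c$, such that $X\times\{c\}=Y\cap(\mathbb N^d\times\{c\})$. ∎

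Let $P\ne\{0\}$ be a monoid as in Theorem 7.1. Describe its closed cone, inside $\operatorname{span}P$, by finitely many inequalities $\varphi\ge0$, where the $\varphi$ are integer forms that do not vanish identically on $P$. There is at least one such form, because the cone lies in the nonnegative orthant. The *depth* of $z\in\operatorname{span}P$ is $\min_\varphi\varphi(z)$.

**Lemma 7.3.** *For each $\varepsilon>0$, all but finitely many $z\in P-P$ of depth at least $\varepsilon\|z\|$ belong to $P$.*

*Proof.* The unit vectors of depth at least $\varepsilon/2$ form a compact subset of the relative interior of the cone generated by $P$. They therefore lie in $\operatorname{cone}(F)$ for some finite $F\subseteq P$. Enlarge $F$ so that $\mathbb ZF=P-P$.

By rounding coefficients, each point of $\mathbb ZF\cap\operatorname{cone}(F)$ is the sum of an element of $\mathbb NF$ and of one of finitely many elements of $\mathbb ZF$. So some $s\in\mathbb NF$ satisfies $s+(\mathbb ZF\cap\operatorname{cone}(F))\subseteq\mathbb NF$.

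If $z$ is as in the statement and $\|z\|$ is large, then $z-s$ has depth at least $(\varepsilon/2)\|z-s\|$. Hence $z-s\in\operatorname{cone}(F)$, and $z\in P$. ∎

**Theorem 7.4.** *Consider a monotone system and a Presburger set $A$ of configurations. If $T^*(A)$ is not Presburger, then $(\mathbb N,+,T^*(A))$ defines a function $g:\mathbb N\to\mathbb N$ with $g(k)/k\to\infty$. In particular, if $T^*(A)$ is regular in a base $r\ge2$, then it is Presburger.*

*Proof.* Suppose that no such function is definable, and let $X$ be as in Lemma 7.2. We show by induction on $\dim V$ that $X\cap V$ is Presburger for every rational affine subspace $V$. This is clear in dimension $0$.

Otherwise, write $X\cap V$ as a finite union of sets $a+P$. It suffices to cover each of them by a Presburger subset of $X\cap V$ and finitely many proper rational affine subspaces of $V$. This is immediate if $\dim\operatorname{span}P<\dim V$, so assume that the dimensions are equal.

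Call $z\in P-P$ a *hole* if $a+z\notin X$. Suppose that there are holes of arbitrarily large depth. Then
$$g(k)=\min\{\|z\|\mid z\text{ is a hole of depth at least }k\}$$
is total and definable, and tends to infinity. Holes do not belong to $P$, so Lemma 7.3 gives $g(k)/k\to\infty$. This contradicts our assumption.

Hence, for some $k$, the Presburger set of the $a+z$, with $z\in P-P$ of depth at least $k$, is contained in $X\cap V$. The other points $a+z$ of $a+P$ satisfy one of the finitely many equations $\varphi(z)=c$ with $0\le c<k$. These define proper affine subspaces of $V$, which completes the induction.

The last assertion follows from the linear bound of Section 2.2. ∎

## 8. Consequences for the Regular Reachability Problems

**Corollary 8.1.** *For a monotone system, the following are equivalent:*

1. *$T^*$ is Presburger;*
2. *$T^*$ is regular in some base $r\ge2$;*
3. *$T^*$ is definable in some expansion of $(\mathbb N,+)$ whose theory is decidable.*

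*For a Petri system, they are also equivalent to:*

4. *there is an injective encoding of $\mathbb N$ by finite or infinite words under which the set of codes, the order and $T^*$ are accepted by synchronous finite or Büchi automata.*

*Proof.* Section 2.2 gives (1)⇒(2)⇒(3) and (1)⇒(4). Theorem 5.6 gives (3)⇒(1), since full arithmetic is undecidable.

Assume (4). Quantifiers that count modulo a constant preserve regularity in injective automatic and ω-automatic presentations [KL08]. The residue of a number is obtained by counting its predecessors, so the congruences are regular. Multiplication is then not definable in $(\mathcal U,T^*)$ together with addition, since the finitely many relations used in the definitions would form an ω-automatic structure with an undecidable theory. Theorem 6.3 gives (1). ∎

Condition (3) covers, for instance, the Büchi automata over base-$r$ encodings of reals that are used in ω-regular model checking, whether or not they are weak.

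**Corollary 8.2.** *Given a monotone system and a Presburger set $A$, one can decide whether $T^*$ is regular in a base $r\ge2$, and whether $T^*(A)$ is. The answers do not depend on $r$. When an answer is positive, an automaton can be computed.*

*Proof.* By Corollary 8.1 and Theorem 7.4, both questions ask whether a set is Presburger. For $T^*(A)$, apply Lemma 7.2. For $T^*$, add $d$ counters that no step modifies. For each state $p$, apply the same lemma to the initial set $\{(p,x,x)\mid x\in\mathbb N^d\}$. ∎

Two examples mark the limits of these results.

**Example 8.3.** Monotonicity cannot be dropped. On $\mathbb N$, let $T$ contain the pairs $(x,2x)$ and $(2x,x)$, and all pairs of odd numbers greater than $1$. Then $T^*$ is an equivalence with three classes: $\{0\}$, the powers of two, and the remaining numbers. It is regular in base $2$, but is not Presburger.

**Example 8.4.** The dichotomy does not extend to reachable sets. In Example 3.2, the set reachable from $(1,0)$ is $\{(x,c)\mid1\le x\le2^c\}$. It is not Presburger, yet it is definable in $(\mathbb N,+,c\mapsto2^c)$, whose theory is decidable [Sem83].

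## 9. A Brief Comparison with Other Works

The techniques of [BJNT00, BLW03, LW08] search for an automaton, whereas our results determine when there is one to be found. For a single linear transformation, Boigelot [Boi03] characterized when iteration preserves regularity in a given base. The relations considered here are subject to a different restriction, and may be disjunctive and nondeterministic.

Whether the reachable set of a vector addition system is Presburger is decidable [Hau90, GRE23]. This was extended in [GCL25] to systems with nested zero tests, using the same notion of monotonicity as ours. Leroux [Ler13] proved that a Presburger reachable set of a vector addition system can always be obtained by accelerating finitely many sequences of transitions. Together with Theorem 7.4, this shows that acceleration succeeds on such a system whenever its reachable set has an automaton in a base $r\ge2$. Section 7 is a short addition to this theory, and the algorithm behind Corollary 8.2 is the existing one. Sections 4 to 6 do not use it.

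Darondeau, Demri, Meyer and Morvan [DDMM12] proved undecidability for many first-order model checking problems on Petri nets, and decidability when the reachability relation is effectively semilinear. Theorems 5.6 and 6.3 use a richer language than their graph logics, and range over all configurations. In this setting they give a converse for each individual net. We know of no earlier result of this kind.

Several ingredients have classical antecedents. The dimension of the space of cycle effects serves as an induction measure in [LS19]. Lemma 5.4 is related to the pumping condition of Kosaraju [Kos82], with the difference that its threshold is uniform. Lemma 5.5 treats unbounded counters in the manner of Karp and Miller [KM69]. The coding by best approximations comes from the study of expansions of the real line [HT14, FHW17]. Section 4 carries it over to the integers, where only asymptotic information about the linear functions is available.

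## 10. Conclusion and Future Work

We have shown that the closure of a monotone Presburger relation is either Presburger or, in the presence of addition, as expressive as full arithmetic. For Petri systems, order and congruences suffice as a background. For monotone relations and Presburger initial sets, both regular reachability problems have a solution in a base $r\ge2$ exactly when they have one in Presburger arithmetic.

We have not shown that the extrapolation procedure of [LW08] finds the automaton whenever it exists. By Corollary 8.1, a procedure that is complete for the closures of monotone relations only needs to handle Presburger ones. The decomposition of Section 5.6 may help in designing it.

Two further questions remain. The first is whether Corollary 8.1 holds when each counter has its own numeration system. The second concerns Presburger relations that are not monotone. Example 8.3 rules out a dichotomy for $T^*$, but we do not know whether one holds for $\{(k,x,y)\mid(x,y)\in T^k\}$.
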